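# Short Proofs of Convergence and Stability of the Limit for Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Short proofs are given for the two theorems of Fang and Chen on stochastic approximation (SA) with expanding truncations. The first says that, when the weighted noise series converges, a dominantly stable limit point is the limit. It is obtained from a one-step induction, under fewer conditions than the original. The second places a limit common to all initial values in the unique stable set, given a Lyapunov function, surjective updates, and a locally uniform noise condition. It is obtained by examining the point where a chord leaves a sublevel set. For this theorem, convergence is assumed with arbitrarily large truncation bounds, and a stable set means a compact component of the closure of the root set that passes Lyapunov's test. Examples show that three stronger readings of the printed statement are false.**

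***Index Terms*—Dominant stability, expanding truncations, invariant set, stochastic approximation.**

## I. Introduction

Let $f:\mathbb R^d\to\mathbb R^d$ have a nonempty root set $J=\{x:f(x)=0\}$. When $f$ is observed with noise, the stochastic approximation (SA) method of Robbins and Monro [1] looks for a root through the recursion

$$x_{n+1}=x_n+a_n\bigl(f(x_n)+\varepsilon_{n+1}\bigr).\tag{1}$$

Its behavior is usually studied [2], [3] by comparison with

$$\dot x=f(x).\tag{2}$$

Fang and Chen [4] proved two theorems relating (2) to the truncated version of (1) introduced in [5]. Their Theorem 1 derives convergence to a point from a stability property. Their Theorem 2 derives stability from convergence. Both are proved below, without using any result of [4] or any general convergence theorem for SA.

The proof of Theorem 1 in [4] splits the trajectory into excursions by three sequences of entrance and exit times. It then runs a backward induction along each excursion. Here a single forward inequality shows that a ball is invariant once the tail of the noise series is added to the iterate.

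This shift is a known device; see Lelong [6] and the related construction in [7]. The closest argument is [6, Lemma 1], which proves boundedness by a two-case induction when the drift is strictly inward on an annulus. Here $f$ may vanish on the annulus, so the factor $\|f(x_n)\|$ is kept in every error term, as in [4, (12)].

The proof of Theorem 2 in [4] considers a sequence of trajectories crossing between two levels of a Lyapunov function. It extracts a convergent subsequence and estimates the remainders in an expansion of that function. Here one level and one trajectory suffice, and no expansion is made. The last-exit argument familiar from invariance theory for differential equations (cf. Nagumo [8]) is applied to the chord joining two iterates.

The time windows, the choice of a level not attained on $J$, and the use of surjectivity are taken from [4]. A related confinement result is [9, Theorem 2.2]. It requires small noise sums over the whole future, which the present noise condition does not provide.

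Section II gives the algorithm and the conditions, and Section III proves Theorem 1. The printed statement of Theorem 2 does not specify whether the truncation bounds may vary with the initial value, and it does not define a stable set. Section IV shows that these points affect its validity. Section V states the theorem precisely and proves it.

## II. The Algorithm and the Conditions

A sample point is fixed throughout, so all arguments are deterministic. Take $x^*\in\mathbb R^d$ and bounds $0<M_0<M_1<\cdots$ tending to infinity. The truncated algorithm is

$$\hat x_{n+1}=x_n+a_n\bigl(f(x_n)+\varepsilon_{n+1}\bigr),\tag{3}$$

$$x_{n+1}=\begin{cases}\hat x_{n+1},&\|\hat x_{n+1}\|\le M_{\sigma_n},\\ x^*,&\text{otherwise},\end{cases}\qquad
\sigma_n=\sum_{i=1}^{n-1}1_{\{\|\hat x_{i+1}\|>M_{\sigma_i}\}}.\tag{4}$$

The basic conditions, labeled as in [4], are as follows.

A1) $f$ is measurable and bounded on bounded sets.

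A2) The steps $a_n$ are positive, tend to zero, and have infinite sum.

A3) There is a $C^1$ function $v:\mathbb R^d\to\mathbb R$, with gradient $v_x$, such that $v(J)$ is nowhere dense and

$$\sup_{\delta\le d(x,J)\le\Delta}v_x^\tau(x)f(x)<0,\qquad 0<\delta<\Delta.$$

When different initial values are compared, the noise is written as $\varepsilon_{n+1}=\varepsilon_{n+1}(x_n)$. Put

$$F_n(x)=x+a_n\bigl(f(x)+\varepsilon_{n+1}(x)\bigr),\qquad m(n,T)=\max\Bigl\{m:\sum_{i=n}^m a_i\le T\Bigr\}.$$

An *orbit* is a sequence satisfying $x_{i+1}=F_i(x_i)$, without truncation. Theorem 2 needs two more conditions.

A0) Every $F_n$ maps $\mathbb R^d$ onto $\mathbb R^d$.

A4′) For every compact set $K$,

$$\lim_{T\to0}\ \limsup_{n\to\infty}\ \frac1T\sup_{\substack{x_n\in K\\ n\le k\le m(n,T)}}\Bigl\|\sum_{i=n}^k a_i\varepsilon_{i+1}(x_i)\Bigr\|=0,$$

where the sum follows the orbit started from $x_n$ at time $n$.

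Solutions of (2) are absolutely continuous functions satisfying the equation almost everywhere. A compact set is *Lyapunov stable* if all solutions starting close enough to it remain in any prescribed neighborhood of it.

*Remark 1:* For each $R$, only finitely many steps with $\|\hat x_{n+1}\|\le R$ are truncated. Indeed, such a truncation at a step $n\ge1$ requires $M_{\sigma_n}<R$ and raises $\sigma_n$ by one.

## III. Dominant Stability

*Definition 1 ([4]):* A root $\bar x$ is *dominantly stable* if, for some $\delta_0>0$,

$$f^\tau(x)(x-\bar x)\le-c(\|x-\bar x\|)\,\|f(x)\|,\qquad 0<\|x-\bar x\|<\delta_0.\tag{5}$$

Here $c$ is a positive measurable function with a positive lower bound on $[\delta,\delta_0]$ for each $\delta\in(0,\delta_0)$.

*Theorem 1:* Let $f$ be locally bounded, let $0<a_n\to0$, and let $\sum a_n\varepsilon_{n+1}$ converge. If the sequence given by (3) and (4) has a dominantly stable limit point $\bar x$, then $x_n\to\bar x$.

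*Proof:* Set

$$r_n=\sum_{i\ge n}a_i\varepsilon_{i+1},\qquad z_n=x_n-\bar x+r_n.$$

Fix $\delta\in(0,\delta_0/3)$. Let $L$ bound $\|f\|$ on the ball of radius $\delta_0$ about $\bar x$, and let $\kappa>0$ be a lower bound for $c$ on $[\delta,\delta_0]$. Choose $N$ so that

$$\|r_n\|+a_nL\le\min(\delta,\kappa),\qquad n\ge N.\tag{6}$$

By Remark 1, we may also assume that no step $n\ge N$ with $\|\hat x_{n+1}-\bar x\|\le3\delta$ is truncated.

Suppose $n\ge N$ and $\|z_n\|\le2\delta$, so that $\|x_n-\bar x\|\le3\delta<\delta_0$. Put

$$w=z_n+a_nf(x_n)=\hat x_{n+1}-\bar x+r_{n+1}.$$

If $\|x_n-\bar x\|\le\delta$, then $\|w\|\le2\delta$ by (6). Otherwise, (5) and (6) give

$$\begin{aligned}\|w\|^2-\|z_n\|^2&=2a_nf^\tau(x_n)(x_n-\bar x+r_n)+a_n^2\|f(x_n)\|^2\\&\le2a_n\|f(x_n)\|\bigl(-\kappa+\|r_n\|+a_nL\bigr)\le0,\end{aligned}$$

and again $\|w\|\le2\delta$. Hence $\|\hat x_{n+1}-\bar x\|\le3\delta$, the step is not truncated, and $\|z_{n+1}\|=\|w\|\le2\delta$.

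Since $\bar x$ is a limit point, $\|z_n\|\le2\delta$ holds for some $n\ge N$, and therefore for all later $n$. Thus $\limsup\|x_n-\bar x\|\le2\delta$. Let $\delta\to0$. □

*Remark 2:* This contains [4, Theorem 1]. Condition A3), measurability of $f$, and divergence of $\sum a_n$ were not used. Nor was it necessary to know beforehand that the iterates are bounded or that the truncations cease.

## IV. Instability and Nonuniqueness

The following examples explain the formulation of Theorem 2 and are not used in its proof. Each satisfies A0)–A3), A4′), and the remaining condition of [4, Theorem 2]:

$$\|x^*\|<c_0,\qquad v(x^*)<\min_{\|x\|=c_0}v(x)\qquad\text{for some }c_0.\tag{7}$$

In each example the noise is continuous in $x$ and tends to zero locally uniformly. This implies A4′), because for small $T$ and large $n$ an orbit started in $K$ stays within distance one of $K$ throughout the window.

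We also use a standard fact. If $0\le u_{n+1}\le(1-\gamma_n)u_n+o(\gamma_n)$, with $0<\gamma_n\le1$ and $\sum\gamma_n=\infty$, then $u_n\to0$.

*Example 1 (With fixed bounds, the common limit may be a repeller):* Take $f(x)=\sin x$, $v(x)=\cos x$, $x^*=\pi$, $c_0=2\pi$, and $a_n=1/(n+1)$. Fix any bounds with $M_0\ge\pi$. Let

$$a_1\varepsilon_2=M_0+M_1+2,\qquad a_2\varepsilon_3=-\pi,$$

and let all other noise terms vanish. Each $F_n$ is onto, since $F_n(x)-x$ is continuous and bounded.

For every $x_0$ we have $|x_1|\le M_0$, so $\hat x_2>M_1$ and $x_2=\pi$. Then $x_n=0$ for all $n\ge3$, although zero is a repelling equilibrium.

The bounds must therefore be allowed to depend on the initial value. They do so in the examples of [4], where $M_0=\|x_0\|+1$. The proof in [4] also needs this freedom when it uses A0) to prescribe a late iterate.

*Example 2 (Other components of $J$ may be Lyapunov stable):* Let $J=\{0\}\cup\{1/k:k\ge1\}$. Put $f(x)=d(x,J)$ for $x\le1$ and $f(x)=1-x$ for $x\ge1$. Take

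$$v(x)=-\int_0^xf,\quad x^*=1,\quad c_0=2,\quad a_n=\frac1{n+2},\quad\varepsilon_{n+1}=\frac1{\log(n+2)}.$$

Then $v_xf=-d(x,J)^2$, and $v(J)$ is countable and compact. Condition A0) holds because $f$ is 1-Lipschitz and $a_n\le1/2$.

While $x_n<1$, a step either resets the iterate to one or increases it by at least $a_n\varepsilon_{n+1}$. Hence the iterates reach $[1,\infty)$. From then on,

$$0\le x_{n+1}-1\le(1-a_n)(x_n-1)+a_n\varepsilon_{n+1}.$$

Thus $x_n\to1$ for all initial values and all bounds. Yet the component $\{0\}$ is also Lyapunov stable, since no solution of (2) leaves $[-1/k,1/k]$.

*Example 3 (The limit need not be stable as a point):* Write $x=(p,q)\in\mathbb R^2$, and put

$$h(p)=\operatorname{sign}(p)\max(|p|-1,0),\qquad\varphi(q)=\min(q^2,1).$$

Take $f=(\varphi-h,\,-q\varphi)$ and $v=(h^2+q^2)/2$. Then $J=[-1,1]\times\{0\}$ and $v_x^\tau f\le-(h^2+\varphi^2)/2$. Let $x^*=0$, $c_0=2$, and

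$$a_n=\frac1{n+3},\qquad\eta_n=\frac1{\sqrt{\log(n+3)}},\qquad\varepsilon_{n+1}(p,q)=(-\eta_np,\,0).$$

To verify A0), solve first for $q$ and then for $p$ by the intermediate value theorem.

After a truncation the iterates remain at zero. Without truncation, $|q_n|$ decreases to zero, and eventually $q_{n+1}^{-2}\ge q_n^{-2}+2a_n$ unless $q_n\equiv0$. Hence $q_n^2=O(1/\log n)=o(\eta_n)$. Since

$$|p_{n+1}|\le(1-a_n\eta_n)|p_n|+a_nq_n^2,$$

we get $x_n\to0$ for all initial values and all bounds.

However, the solution of (2) from $(0,q_0)$, with $0<q_0\le1$, satisfies $\dot p=(q_0^{-2}+2t)^{-1}$ while $p\le1$. It therefore reaches $p=1$, and the origin is unstable. The assertion in the proof of [4, Theorem 2] that every point of the stable set is stable cannot be retained.

## V. Stability of the Limit

*Definition 2:* A *stable set* is a compact connected component $C$ of the closure $\bar J$ that passes Lyapunov's test: every neighborhood of $C$ contains a bounded open set $U\supset C$ with $\max_Cv<\min_{\partial U}v$.

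This includes every compact component on which $v$ has a local minimum, which is the kind of set treated in the proof in [4]. For continuous $f$, it also includes every isolated, compact, Lyapunov stable component. Both facts are checked in the Appendix. The closure is used because A1) does not make $J$ closed.

*Theorem 2:* Assume A0)–A3), A4′), and (7). Suppose there is a point $\bar x$ such that, for every $x_0$ and every $R$, the algorithm (3), (4) converges to $\bar x$ for some choice of bounds with $M_0\ge R$. Then (2) has exactly one stable set. It is the set $Z$ of minimizers of $v$ on $\{\|x\|\le c_0\}$. This set is Lyapunov stable and contains $\bar x$.

Call a bounded open set $U$ a *well* if $\inf_Uv<\min_{\partial U}v$. A *trap* in $U$ is a set

$$W=\{x\in U:v(x)\le b\},\qquad\inf_Uv<b<\min_{\partial U}v,\quad b\notin\overline{v(J)}.$$

Traps are nonempty and compact. By A3), the permitted levels $b$ are dense in the indicated interval.

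*Lemma 1:* Assume A1)–A3) and A4′), and let $W$ be a trap.

a) No solution of (2) leaves $W$.

b) There is an $N$ such that every orbit with $x_N\in W$ is bounded and visits $W$ infinitely often.

*Proof:* Let $L\ge1$ bound $\|f\|$ and $\|v_x\|$ within distance one of $W$. The compact set $S=\{x\in W:v(x)=b\}$ misses $\bar J$. By A3), $v_x^\tau f\le-2\alpha$ near $S$ for some $\alpha\in(0,1)$. Since $v_x$ is uniformly continuous on compact sets, there is a $\rho\in(0,1)$ such that

$$v_x^\tau(\xi)f(x)\le-\alpha\qquad\text{for }\xi\in S,\ \|x-\xi\|\le\rho.\tag{8}$$

Consider a continuous path that starts in $W$ and ends outside it. Because $U$ is open, its last point $\xi$ in $W$ belongs to $S$, and $v>b$ immediately afterward. This is impossible for a solution of (2), along which $v$ decreases near $S$. This proves a).

For b), use A2) and A4′) to choose $0<T\le\rho/(4L)$ and $N$ so that, for $n\ge N$, we have $a_n\le T/2$ and

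$$\Bigl\|\sum_{i=n}^ka_i\varepsilon_{i+1}(x_i)\Bigr\|\le\frac{\alpha T}{4L}\qquad\text{if }x_n\in W,\ n\le k\le m(n,T).\tag{9}$$

Let $n\ge N$, $x_n\in W$, and $\ell=m(n,T)+1$. Then $T/2\le\sum_{i=n}^{\ell-1}a_i\le T$. Summing (1) and using induction on $k$ gives

$$\|x_k-x_n\|\le LT+\frac{\alpha T}{4L}\le\frac\rho2,\qquad n\le k\le\ell.\tag{10}$$

Suppose $x_\ell\notin W$, and let $\xi\in S$ be the last point of $W$ on the chord from $x_n$ to $x_\ell$. The derivative of $v$ along the chord is nonnegative at $\xi$. By (10), all of $x_n,\dots,x_\ell$ are within $\rho$ of $\xi$. Hence (8) and (9) give

$$0\le v_x^\tau(\xi)(x_\ell-x_n)=\sum_{i=n}^{\ell-1}a_iv_x^\tau(\xi)\bigl(f(x_i)+\varepsilon_{i+1}(x_i)\bigr)\le-\frac{\alpha T}2+\frac{\alpha T}4<0.$$

Thus $x_\ell\in W$. Repeating the argument gives infinitely many visits, and (10) bounds the orbit between them. □

*Proof of Theorem 2:* A bounded orbit is never truncated when $M_0$ is large enough, so it converges to $\bar x$. Given a trap $W$, take $N$ from Lemma 1. By A0), some orbit has $x_N\in W$. This orbit is bounded and visits the closed set $W$ infinitely often, so $\bar x\in W$. Letting $b$ decrease to $\inf_Uv$, we obtain

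$$\bar x\in U\quad\text{and}\quad v(\bar x)=\inf_Uv\qquad\text{for every well }U.\tag{11}$$

By (7), the ball $B=\{\|x\|<c_0\}$ is a well containing the compact set $Z$. Hence $\bar x\in Z$. If $Z$ were the union of two disjoint nonempty compact sets, small neighborhoods of them would be disjoint wells, contrary to (11). So $Z$ is connected.

Since $v_x=0$ on $Z$, A3) gives $Z\subset\bar J$. On any component of $\bar J$ the function $v$ is constant, because its image is an interval in the nowhere dense set $\overline{v(J)}$. The component containing $Z$ therefore misses $\partial B$, lies in $B$, and equals $Z$.

On the boundary of each small neighborhood $U$ of $Z$ we have $v>v(\bar x)$. Thus $Z$ is a stable set. Any trap in such a $U$ is a neighborhood of $Z$, so Lemma 1a) gives Lyapunov stability.

Finally, every stable set has arbitrarily small neighborhoods that are wells. By (11) it contains $\bar x$, and hence it is the component $Z$. □

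*Remark 3:* If $f$ is continuous and $J$ is totally disconnected, then $Z=\{\bar x\}$, and $\bar x$ is itself a stable equilibrium. Continuity of the noise in $x$, which is assumed in [4], was not needed.

## VI. Concluding Remarks

Each theorem reduces to the invariance of one set. For Theorem 1 it is a ball, preserved by every late step of the shifted sequence. For Theorem 2 it is a sublevel set, preserved from the beginning to the end of every late time window. Theorem 1 is obtained under fewer hypotheses than in [4]. Theorem 2 is obtained with the conventions of Section V. It fails if the bounds are fixed in advance, if uniqueness is claimed among all Lyapunov stable components, or if stability is claimed for individual points.

## Appendix

### A. Scope of Definition 2

Assume A3), and let $C$ be a compact component of $\bar J$. As observed above, $v$ has a constant value $\mu$ on $C$.

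1) Suppose $v\ge\mu$ on an open set containing $C$. Let $K$ be any compact neighborhood of $C$ inside that set. The compact set $Y=\{x\in K:v(x)=\mu\}$ consists of critical points of $v$. Thus $Y\subset\bar J$, and $C$ is a component of $Y$.

A component of a compact Hausdorff space is the intersection of the open-and-closed sets containing it [10, Theorem 6.1.23]. By compactness, some relatively open-and-closed $Y_1\subset Y$ satisfies $C\subset Y_1\subset\operatorname{int}K$. A sufficiently thin open neighborhood $U$ of $Y_1$ has $\bar U\subset K$ and $\partial U\cap Y=\emptyset$. Hence $\min_{\partial U}v>\mu$, and $C$ is a stable set.

2) Suppose $f$ is continuous, $C$ is Lyapunov stable, and $K\cap J=C$ for some compact neighborhood $K$ of $C$. Take $x\notin C$ close to $C$. A solution from $x$ exists by Peano's theorem and remains in $K$ for all $t\ge0$.

Along this solution $v$ is nonincreasing, initially strictly decreasing, and bounded below. By A3), $\liminf_{t\to\infty}d(x(t),J)=0$, so the solution has a limit point in $C$. Therefore $v(x)>\mu$, and 1) applies.
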